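\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\res}{{\restriction}}
\newcommand{\suppt}{\mathrm{suppt}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\cond}{\mathrm{if}}
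\newcommand{\out}{\mathrm{out}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\Same}{\mathrm{Same}}
\newcommand{\Next}{\mathrm{Next}}

\title{Modal finiteness is necessary for model checking\\ coalgebraic HFL with duals and comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that model checking order-1 formulas of the higher-order modal fixed-point logic (HFL) is undecidable, indeed $\Pi^1_1$-hard, on every single pointed transition system over a finite alphabet that is not bisimilar to a finite one. More generally, consider coalgebraic HFL with finitely many operators which include $\Box$ and $\Diamond$, are closed under duals, and can compare truth values. Then a pointed coalgebra has a decidable model-checking problem if and only if modal formulas define only finitely many predicates on its reachable part. Neither duals nor comparison can be dropped. We also construct a threshold-free instance in which model checking of finite coalgebras is decidable at all orders, while language emptiness of the associated automata is undecidable.
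\end{abstract}

\tableofcontents

\section{Introduction}

The higher-order modal fixed-point logic (HFL) of \citet{VV} adds the simply-typed $\lambda$-calculus to the modal $\mu$-calculus. On finite transition systems its model-checking problem is decidable, and its complexity was analysed by \citet{ALS}. On infinite systems the two logics behave differently. The $\mu$-calculus, which is the order-0 fragment of HFL, remains decidable on pushdown graphs \citep{MS}. There are even non-periodic words on which all of its fixed points converge in finitely many steps \citep{BSL,LB}. In contrast, the fixed-point logic with chop, which lies within order 1, is undecidable on context-free processes \citep{MO,LS}. Infinitely many truth values have a similar effect: \citet[Theorem~4.1]{MKT} reduced $\mu$-arithmetic to order-1 model checking for probabilistic HFL. These lower bounds use systems chosen to suit the reduction. They leave open whether some other infinite system has a decidable model-checking problem.

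\citet{TBG} placed HFL and its probabilistic variant in a common framework, whose parameters are a set functor, a complete lattice of truth values, and a set of modalities. They note that finite two-valued systems can be model checked, and ask in their Question~4.2 for conditions that guarantee decidability. They also reduce the top-value problem for lattice-valued automata to model checking, and ask in their Question~4.3 whether the same can be done for language emptiness.

We answer the first question for finite sets of operators which contain $\Box$ and $\Diamond$, are closed under duals, and can compare truth values. The last condition is automatic for two truth values. Call a pointed coalgebra \emph{modally finite} if modal formulas define only finitely many predicates on its reachable part. We give one translation of $\mu$-arithmetic into order-1 formulas which is correct on \emph{every} pointed coalgebra that is not modally finite (Theorem~\ref{thm:arith}). Nothing is assumed about its branching, cardinality or presentation. It follows that a pointed coalgebra has a decidable model-checking problem exactly when it is modally finite (Theorem~\ref{thm:dichotomy}). For ordinary HFL over a finite alphabet, the decidability result of \citet{VV} therefore extends to no further system at all, up to bisimilarity. The proof also shows that being bisimilar to a finite system is expressible at order 1. To our knowledge, these statements are new even for ordinary HFL.

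The closest antecedent of the proof is a theorem of \citet{Urz} on program schemes: a recursive program with equality tests can enumerate a finitely generated structure without using counters (see also \citealp{HKT}). We borrow his idea of computing the next element of an enumeration by replaying the earlier ones. His theorem does not apply directly to the algebra of modal predicates, because a formula can test equality only on the states reachable from the point of evaluation. Different states obtain different answers, and so they do not follow a common run of the program. Our main construction is an enumeration that tolerates this disagreement.

Finally, we show that the characterisation fails without duals, and also without comparison (Theorem~\ref{thm:word}). The same construction answers the second question negatively, when the reduction is required to be computable, to produce finite coalgebras, and to keep the functor, lattice and modalities apart from adding propositional constants (Theorem~\ref{thm:empty}).

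\section{Syntax and semantics}

We use the logic of \citet{TBG} under the standing assumption of their Section~3. Thus $F\colon\Set\to\Set$ is a functor preserving inclusions and weak wide pullbacks, and $\B$ is a complete lattice, which we take to satisfy $\bot\neq\top$.

An $n$-ary \emph{modality} is a family of monotone maps $\heartsuit_S\colon(\B^S)^n\to\B^{FS}$, natural in $S$. An $n$-ary \emph{connective} is a monotone map $\B^n\to\B$. For example, for an upwards-closed $J\subseteq\B$, the \emph{threshold} $[x]_J$ is $\top$ if $x\in J$ and $\bot$ otherwise. A \emph{signature} $\Lambda$ is a finite set of modalities and connectives, together called \emph{operators}, which contains $\top,\bot,\land,\lor$.

\begin{definition}
Types are given by $\tau\Coloneqq\bullet\mid\tau\to\tau$, with $\ord(\bullet)=0$ and $\ord(\tau\to\tau')=\max(\ord(\tau)+1,\ord(\tau'))$. \emph{Formulas} are the simply-typed terms of the grammar
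\[
\varphi\Coloneqq X\mid o(\varphi,\dots,\varphi)\mid\lambda X^\tau.\varphi\mid\varphi\varphi\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi\qquad(o\in\Lambda),
\]
where operators take and return type $\bullet$. A formula is of \emph{order $k$} if all types in its typing derivation have order at most $k$. A \emph{sentence} is a closed formula of type $\bullet$. A \emph{modal formula} is a sentence built from operators alone.
\end{definition}

\citet{TBG} measure order on closed subformulas only. This can only lower the order, so our lower bounds hold under both conventions.

\begin{definition}
A \emph{$\Lambda$-lattice} is a complete lattice $D$ with a monotone operation for each operator, where $\top,\bot,\land,\lor$ have their usual meanings. Formulas are interpreted in $D$ by reading $\bullet$ as $D$, an arrow type as the lattice of all monotone maps, and $\mu$ and $\nu$ as least and greatest fixed points.

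An $F$-coalgebra $\Sys=(S,\sigma\colon S\to FS)$ makes $\B^S$ a $\Lambda$-lattice. Connectives act pointwise, and $\heartsuit$ acts by $\vec h\mapsto\heartsuit_S(\vec h)\circ\sigma$. We write $\Sys,s\Vdash\varphi$ if the sentence $\varphi$ has value $\top$ at $s$.
\end{definition}

The next fact is a standard application of logical relations.

\begin{proposition}\label{prop:transfer}
Let $e\colon D\to D'$ be a map of $\Lambda$-lattices which preserves all meets, all joins and all operators. If $\varphi$ and its free variables have type $\bullet$, then $e(\llbracket\varphi\rrbracket_D(\eta))=\llbracket\varphi\rrbracket_{D'}(e\circ\eta)$ for every environment $\eta$.
\end{proposition}
\begin{proof}
At type $\bullet$, relate $x$ to $e(x)$. At an arrow type, relate two maps if they send related arguments to related results. By induction on types, each relation is closed under arbitrary componentwise meets and joins. Related endomaps therefore have related transfinite iterates from $\bot$ and from $\top$, and hence related least and greatest fixed points. By induction on typing derivations, every formula has related values in related environments.
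\end{proof}

The \emph{support} of $A\in FS$ is $\suppt(A)\coloneqq\bigcap\{U\subseteq S:A\in FU\}$. Our assumptions on $F$ give $A\in F(\suppt(A))$. They also give the modalities
\[
\Box_S(h)(A)\coloneqq\inf_{u\in\suppt(A)}h(u)\qquad\text{and}\qquad\Diamond_S(h)(A)\coloneqq\sup_{u\in\suppt(A)}h(u).
\]
In a coalgebra, call $U\subseteq S$ \emph{closed} if $\suppt(\sigma(u))\subseteq U$ for all $u\in U$. Let $R(s)$ be the least closed set containing $s$, that is, the set of states reachable from $s$. A closed set $U$ carries a subcoalgebra. By naturality, every operator is \emph{local}: its result on $U$ depends only on its arguments on $U$. In particular, Proposition~\ref{prop:transfer} applies to the restriction map $\B^S\to\B^U$.

\begin{definition}
Let $\A\subseteq\B^S$ be the set of values of modal formulas in $\Sys$, and let $\A\res U$ be the set of their restrictions to $U$. The \emph{modal size} of $(\Sys,s)$ is the cardinality of $\A\res R(s)$. We call $(\Sys,s)$ \emph{modally finite} or \emph{modally infinite} according to its modal size.
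\end{definition}

\begin{definition}\label{def:disc}
Let $\neg$ be an order-reversing involution of $\B$. The signature $\Lambda$ is \emph{discriminating} if the following hold.
\begin{enumerate}
\item[(D1)] It contains $\Box$ and $\Diamond$.
\item[(D2)] (\emph{Duals.}) With each operator $o$, it contains the operator $(h_1,\dots,h_n)\mapsto\neg o(\neg h_1,\dots,\neg h_n)$.
\item[(D3)] (\emph{Comparison.}) There is an order-0 formula $\cmp(X,Y)$ without modalities such that, for $x,y\in\B$, the value $\cmp(\neg x,y)$ is $\top$ if $x\leq y$ and $\bot$ otherwise.
\end{enumerate}
\end{definition}

The involution is not part of the syntax. For an order-0 formula $\varphi$, let $\varphi^\partial$ be obtained by dualising all operators and exchanging $\mu$ with $\nu$. By induction, $\llbracket\varphi^\partial\rrbracket(\neg\circ\eta)=\neg\llbracket\varphi\rrbracket(\eta)$.

\begin{example}\label{ex:lts}
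For $\B=\two\coloneqq\{\bot,\top\}$, condition (D3) holds with $\cmp(X,Y)\coloneqq X\lor Y$.

In particular, take $FS=(\Pow S)^\Sigma\times\Pow(\mathrm{Prop})$ for finite sets $\Sigma$ and $\mathrm{Prop}$. Take the modalities $\langle a\rangle$ and $[a]$, the propositions and their negations, and the derived modalities $\Box$ and $\Diamond$. This is a discriminating signature for ordinary HFL. Here modal finiteness means bisimilarity to a finite system. Indeed, if $(\Sys,s)$ is modally finite, then every class of modal equivalence on $R(s)$ is defined by a single formula, so modal equivalence is a bisimulation of finite index. The converse is the bisimulation invariance of modal formulas.
\end{example}

\begin{example}
Condition (D3) also holds in the following cases.
\begin{enumerate}
\item For a complete Boolean algebra with the threshold $\{\top\}$, use $[X\lor Y]_{\{\top\}}$.
\item For a finite lattice with an order-reversing involution and all thresholds, use $\bigvee_{b\in\B}([X]_{\geq\neg b}\land[Y]_{\geq b})$.
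\item For $[0,1]$ with $\neg x=1-x$ and the \L ukasiewicz connectives $x\oplus y=\min(1,x+y)$ and $x\odot y=\max(0,x+y-1)$, use $\nu Z.(X\oplus Y)\odot Z$.
\end{enumerate}
When $\B$ is infinite, a finite coalgebra can be modally infinite.
\end{example}

\section{The model-checking problem}\label{sec:mc}

In this section and the next, $\Lambda$ is a discriminating signature, $\Sys=(S,\sigma)$ is an arbitrary coalgebra, and $D\coloneqq\B^S$. No formula that we construct will depend on $\Sys$. We identify a subset of $S$ with its $\{\bot,\top\}$-valued characteristic function.

\begin{definition}
The \emph{basic operations} on $D$ are the operators of $\Lambda$, the pointwise involution $\neg$, and
\begin{gather*}
\eq(h,k)\coloneqq\{s:h(s)=k(s)\},\qquad(\Box^*h)(s)\coloneqq\inf_{u\in R(s)}h(u),\\
\cond(m,h,k)\coloneqq(m\land h)\lor(\neg m\land k).
\end{gather*}
All of them are local. Let $\A^+\supseteq\A$ be the least subset of $D$ closed under the basic operations.

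For $x=(h_1,\dots,h_m)\in D^m$, put $\hat x\coloneqq(h_1,\neg h_1,\dots,h_m,\neg h_m)$. Let $K\subseteq D^m$. A tuple of formulas with $2m$ distinguished variables of type $\bullet$ \emph{represents} $g\colon K\to D^{m'}$ if its value at $\hat x$ is $\widehat{g(x)}$ for all $x\in K$. The formulas may have further free variables, whose values are then held fixed.
\end{definition}

Carrying each argument together with its negation is the device used by \citet{Loz} to eliminate negation from HFL. Representations compose by substitution, and every basic operation is represented at order 0. An operator is represented by itself and its dual, and $\neg$ by exchanging two variables. This also accounts for $\cond$. Writing $X'$ and $Y'$ for the variables holding the negations of $X$ and $Y$, we represent $\eq$ and $\Box^*$ by
\[
\cmp(X',Y)\land\cmp(Y',X)\qquad\text{and}\qquad\nu Z.X\land\Box Z,
\]
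each paired with its dual, in which primed and unprimed variables are exchanged.

If $\A\res R(s)$ is finite, then it is a complete sublattice of $\B^{R(s)}$, closed under the operators and, by (D2), under $\neg$. Proposition~\ref{prop:transfer}, applied to its inclusion, shows that it is closed under all basic operations. Hence
\begin{equation}\label{eq:finite}
\A^+\res R(s)=\A\res R(s)\qquad\text{whenever $(\Sys,s)$ is modally finite.}
\end{equation}

Let LFP denote first-order logic extended with least fixed points of positively defined relations. The formula in \citet[Theorem~3.4]{TBG}, which goes back to \citet[Theorem~3.5]{MKT}, takes a supremum over the orbit of a predicate under finitely many maps. We use it as a quantifier.

\begin{proposition}\label{prop:lfp}
Let $K\subseteq D^m$ be generated from an element $k_0$ by finitely many maps $g_a\colon K\to K$, and let finitely many maps $\rho\colon K^{n_\rho}\to\Pow S$ be given. For $s\in S$, let $\mathcal K_s$ be the structure with universe $K$, constant $k_0$, functions $g_a$, and relations $\{\vec x:s\in\rho(\vec x)\}$.

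Suppose that $k_0$, the $g_a$ and the $\rho$ are represented by order-1 formulas. Then for every equality-free LFP formula $\theta(x_1,\dots,x_k)$ there is an order-1 formula $\theta^\dagger$ with
\[
\llbracket\theta^\dagger\rrbracket(\hat x_1,\dots,\hat x_k)=\{s\in S:\mathcal K_s\models\theta(x_1,\dots,x_k)\}\qquad\text{for all }x_1,\dots,x_k\in K.
\]
It is computed from $\theta$ and the representing formulas alone.
\end{proposition}
\begin{proof}
Since $K$ is generated from $k_0$, we may replace $\exists x\,\theta$ by
\[
\Big[\mathrm{lfp}_{G,x}\ \theta\lor\bigvee_aG(g_ax)\Big](k_0),
\]
and $\forall$ by $\neg\exists\neg$. Now push negations inwards, introducing greatest fixed points. No relation variable remains negated.

Translate an individual variable into $2m$ variables of type $\bullet$, and a $k$-ary relation variable into a variable of type $\bullet\to\dots\to\bullet$ with $2mk$ arguments. Translate terms and literals using the given representations. Keep $\land$ and $\lor$. Translate $[\mathrm{lfp}_{G,\vec x}\,\theta](\vec t)$ into $(\mu G.\lambda\vec X.\theta^\dagger)\,\vec t^{\,\dagger}$, and use $\nu$ for greatest fixed points.

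Say that a monotone map $f\colon D^{2mk}\to D$ \emph{matches} a family $(G_s)_{s\in S}$ of $k$-ary relations on $K$ if $f(\hat x_1,\dots,\hat x_k)=\{s:\vec x\in G_s\}$ for all $\vec x\in K^k$. The claimed equality follows by induction on $\theta$, for all matching values of its free relation variables. Only fixed points need comment. Matching is preserved by arbitrary joins and meets, and by one iteration of the body thanks to the inductive hypothesis. So it holds at all transfinite stages, and hence for the fixed points.
\end{proof}

To obtain arithmetic, we need an orbit that is infinite on $R(s)$ whenever $(\Sys,s)$ is modally infinite. The following proposition supplies one. It is proved in Section~\ref{sec:clock}.

\begin{proposition}\label{prop:clock}
There are a function $\beta\colon\omega\to\omega$ and a quadruple $\Next$ of closed order-1 formulas, both depending only on $\Lambda$, with the following property. Every coalgebra has a sequence of pairs $c_t=(M_t,C_t)\in\Pow S\times D$, for $t\in\omega$, with $c_0=(\varnothing,\bot)$, such that:
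\begin{enumerate}
\item[(1)] the sets $M_0\subseteq M_1\subseteq\cdots$ are closed, and $C_t$ is $\bot$ on $M_t$;
\item[(2)] $M_t,C_t\in\A^+$, and $\A^+\res M_t$ has at most $\beta(t)$ elements;
\item[(3)] if $i<t$ and $s\notin M_i$, then $c_i$ and $c_t$ differ on $R(s)$;
\item[(4)] $\llbracket\Next\rrbracket(\hat c_t)=\hat c_{t+1}$.
\end{enumerate}
\end{proposition}

By \emph{$\mu$-arithmetic} we mean LFP with equality over $(\omega,0,\mathrm{succ})$; see \citet{Lub}. It defines addition and multiplication. By Kleene's theorem that the $\Pi^1_1$ subsets of $\omega$ are inductive (see \citealp{Mos}), its set of true sentences is both $\Pi^1_1$-hard and $\Sigma^1_1$-hard.

\begin{theorem}\label{thm:arith}
Let $\Lambda$ be a discriminating signature.
\begin{enumerate}
\item There is a computable map $\theta\mapsto\varphi_\theta$ from sentences of $\mu$-arithmetic to order-1 sentences such that, for every modally infinite pointed coalgebra $(\Sys,s)$, we have $\Sys,s\Vdash\varphi_\theta$ if and only if $\theta$ is true.
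\item There is an order-1 sentence which holds in exactly the modally finite pointed coalgebras.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell(s)$ be the least $t$ with $s\in M_t$, or $\omega$ if there is none. If $\ell(s)<\omega$, then $R(s)\subseteq M_{\ell(s)}$, so
\begin{equation}\label{eq:size}
\text{the modal size of $(\Sys,s)$ is at most $\beta(\ell(s))$.}
\end{equation}
If $\ell(s)=\omega$, then the $c_t$ are pairwise distinct on $R(s)$. In that case $\A^+\res R(s)$ is infinite, and $(\Sys,s)$ is modally infinite by \eqref{eq:finite}.

Apply Proposition~\ref{prop:lfp} to $K=\{c_t:t\in\omega\}$, with the constant $c_0$, the function $c_t\mapsto c_{t+1}$, and two predicates. The first is $M(c_t)\coloneqq M_t$. The second is
\[
\Same\big((h,k),(h',k')\big)\coloneqq\Box^*\big(\eq(h,h')\land\eq(k,k')\big).
\]
The sentence $(\exists x\,M(x))^\dagger$ holds at $s$ if and only if $\ell(s)<\omega$. This proves the second assertion.

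By properties (1) and (3), we have $s\in\Same(c_i,c_j)$ if and only if $\min(i,\ell(s))=\min(j,\ell(s))$. Let $\mathfrak N_\omega\coloneqq(\omega,0,\mathrm{succ})$. For finite $\ell$, let $\mathfrak N_\ell$ be its truncation to $\{0,\dots,\ell\}$, with $\mathrm{succ}(\ell)=\ell$. Then $c_i\mapsto\min(i,\ell(s))$ is a well-defined surjection from $\mathcal K_s$ onto $\mathfrak N_{\ell(s)}$. It preserves zero and successor, and the inverse image of equality is $\Same$.

Given $\theta$, replace equality by $\Same$ and apply $\dagger$ to obtain $\varphi_\theta$. Inverse images under a surjection commute with Boolean operations, quantifiers and the stages of fixed points. Therefore
\begin{equation}\label{eq:arith}
\Sys,s\Vdash\varphi_\theta\quad\text{if and only if}\quad\mathfrak N_{\ell(s)}\models\theta.
\end{equation}
The first assertion is the case $\ell(s)=\omega$.
\end{proof}

The \emph{model-checking problem} of a family $(\Sys_e,s_e)_{e\in\omega}$ of pointed coalgebras asks, given $e$ and a sentence $\varphi$, whether $\Sys_e,s_e\Vdash\varphi$. For a single pointed coalgebra, the input is just $\varphi$.

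\begin{theorem}\label{thm:dichotomy}
Let $\Lambda$ be a discriminating signature. The model-checking problem of a single pointed coalgebra is decidable if it is modally finite. Otherwise it is $\Pi^1_1$-hard and $\Sigma^1_1$-hard already at order 1. For a family of pointed coalgebras, the following are equivalent:
\begin{enumerate}
\item[(i)] model checking is decidable for all sentences;
\item[(ii)] model checking is decidable at order 1;
\item[(iii)] model checking is decidable at order 0, and every member of the family is modally finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:arith} gives the hardness claim and (ii)$\Rightarrow$(iii), while (i)$\Rightarrow$(ii) is trivial.

Let $(\Sys,s)$ be modally finite. Apply Proposition~\ref{prop:transfer} to the restriction $\B^S\to\B^{R(s)}$ and to the inclusion $\A\res R(s)\to\B^{R(s)}$. It shows that the value of any sentence on $R(s)$ is its value in the finite $\Lambda$-lattice $\A\res R(s)$. Over this lattice every type is finite. So model checking is decidable from finitely many data: the operation tables of the lattice, and the list of its elements that are $\top$ at $s$.

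Under (iii), these data can be computed from $e$. For modal formulas $\psi$ and $\chi$, the order-0 sentence $\nu Z.\cmp(\psi^\partial,\chi)\land\Box Z$ holds at $s_e$ if and only if $\llbracket\psi\rrbracket\leq\llbracket\chi\rrbracket$ on $R(s_e)$. We can therefore apply operators to the modal formulas found so far, discarding duplicates, until nothing new appears. This terminates by modal finiteness and yields the tables. One more order-0 query for each element yields the list. Hence (iii)$\Rightarrow$(i).
\end{proof}

\begin{remark}
By Example~\ref{ex:lts}, a pointed transition system with finitely many actions and propositions has a decidable HFL model-checking problem if and only if it is bisimilar to a finite one. Order 1 is optimal in the lower bound, since pushdown graphs have decidable monadic second-order theories \citep{MS} and need not be bisimilar to finite systems.
\end{remark}

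The same construction characterises the classes over which satisfiability is decidable.

\begin{corollary}
Let $\Lambda$ be discriminating, and let $\mathcal C$ be any class of pointed coalgebras. It is decidable whether an order-1 sentence holds in some member of $\mathcal C$ if and only if the modal sizes in $\mathcal C$ have a finite upper bound. In that case the problem is decidable for all sentences.
\end{corollary}
\begin{proof}
If the modal sizes are bounded, then the data in the preceding proof take finitely many values up to isomorphism, and we check each of them.

Otherwise, by \eqref{eq:size}, the values $\ell(s)$ have no finite bound on $\mathcal C$. Given a two-counter machine, let $\theta$ be the LFP sentence stating that it halts from zero counters without ever incrementing a number that is its own successor. Then $\mathfrak N_\ell\models\theta$ if and only if the machine halts with its counters never exceeding $\ell$. By \eqref{eq:arith}, $\varphi_\theta$ holds in some member of $\mathcal C$ if and only if the machine halts.
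\end{proof}

\section{The enumeration}\label{sec:clock}

We now prove Proposition~\ref{prop:clock}. At each stage, every state searches for a predicate that it has not yet seen, using a machine with a fixed number of registers. A state that finds none retires, and $M_t$ is the set of retired states. The main point is that the register bound never causes a modally infinite state to retire. This holds because each layer $M_{t+1}\setminus M_t$ can serve as its own scratch space.

Fix $n\geq3$ bounding the arities of the basic operations, and put $r\coloneqq2n+1$.

\begin{definition}
Suppose that $c_0,\dots,c_t$ have been defined. The \emph{machine of stage $t$} has two pointers $i,j\in\{0,\dots,t\}$ and registers $h_1,\dots,h_r\in D$. Its instructions are:
\begin{enumerate}
\item reset a pointer to $0$;
\item increase a pointer by one, unless it already equals $t$;
\item the assignments $h_a\gets e$ and the \emph{masked} assignments $h_a\gets\cond(M_i,e,h_a)$, where $e$ is either $C_j$ or a basic operation applied to registers.
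\end{enumerate}
The set of instructions is finite, and depends on neither $t$ nor $\Sys$. Fix a linear order on it. A \emph{program} is a finite word of instructions. Programs are ordered first by length and then lexicographically. The \emph{output} $\out_t(w)$ is the content of $h_1$ after running $w$ from the initial configuration, in which the pointers are $0$ and the registers are $\bot$.
\end{definition}

\begin{definition}
Put $c_0\coloneqq(\varnothing,\bot)$. Call $Z\in D$ \emph{$t$-new at $s$} if it agrees with none of $C_0,\dots,C_t$ on $R(s)\setminus M_t$. Define
\[
M_{t+1}\coloneqq\{s\in S:\text{no output of stage $t$ is $t$-new at $s$}\}.
\]
For $s\notin M_{t+1}$, let $w_t(s)$ be the first program whose output is $t$-new at $s$. Finally, put
\[
C_{t+1}(s)\coloneqq
\begin{cases}
\out_t(w_t(s))(s),&\text{if }s\notin M_{t+1},\\
\bot,&\text{if }s\in M_{t+1}.
\end{cases}
\]
\end{definition}

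A predicate that is $t$-new at some $u\in R(s)$ is $t$-new at $s$. Hence every $M_t$ is closed. If $s\in M_t$, then $R(s)\setminus M_t$ is empty and nothing is $t$-new at $s$, so $M_t\subseteq M_{t+1}$. This proves property (1). The next proposition contains property (2).

\begin{proposition}\label{prop:write}
There is a function $\beta$, depending only on $\Lambda$, such that the following hold for every $t$.
\begin{enumerate}
\item[(a)] We have $M_j,C_j\in\A^+$ for all $j\leq t$, and $\A^+\res M_t$ has at most $\beta(t)$ elements.
\item[(b)] Let $k\leq n$ distinct registers and $Y_1,\dots,Y_k\in\A^+$ be given. From any configuration, the machine of any stage $t'\geq t$ can make these registers agree with $Y_1,\dots,Y_k$ on $M_t$, without changing any register at any state outside $M_t$.
\item[(c)] The function $w_t$ takes finitely many values.
\end{enumerate}
\end{proposition}
\begin{proof}
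For $t=0$, items (a) and (b) are trivial, with $\beta(0)=1$. We assume (a) and (b) for $t$, and prove (c) for $t$ together with (a) and (b) for $t+1$.

\medskip\noindent\emph{Step 1: profiles.}
Let $\mathcal E$ consist of those $Y\in\A^+$ which agree on $S\setminus M_t$ with one of $C_0,\dots,C_t$. By (a), it has at most $(t+1)\beta(t)$ elements. Let $\mathcal Z$ be the finite set of results of applying one basic operation, possibly nullary, to members of $\mathcal E$. For $Z\in\A^+$ and $j\leq t$, the set
\[
\Agr(Z,j)\coloneqq\Box^*\big(\eq(Z,C_j)\lor M_t\big)\in\A^+
\]
consists of the states $s$ such that $Z$ agrees with $C_j$ on $R(s)\setminus M_t$. The \emph{profile} of $s$ is
\[
p(s)\coloneqq\{(Z,j)\in\mathcal Z\times\{0,\dots,t\}:s\in\Agr(Z,j)\}.
\]
The number of profiles is bounded in terms of $t$, $\beta(t)$ and $\Lambda$. Call a profile \emph{total} if every $Z\in\mathcal Z$ occurs in it. We claim that, for every total profile $p$ and every $Y\in\A^+$, there is an index $j(p,Y)\leq t$ such that
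\begin{equation}\label{eq:profile}
Y\text{ agrees with }C_{j(p,Y)}\text{ on }R(s)\setminus M_t\qquad\text{for all $s$ with }p(s)=p.
\end{equation}
We argue by induction on the generation of $\A^+$. Let $Y=o(Y_1,\dots,Y_k)$ for a basic operation $o$. The predicates $Y_l'\coloneqq\cond(M_t,Y_l,C_{j(p,Y_l)})$ lie in $\mathcal E$, and $Y'_l$ agrees with $Y_l$ on $R(s)$ whenever $p(s)=p$. By locality, $Z\coloneqq o(Y_1',\dots,Y_k')\in\mathcal Z$ agrees with $Y$ on every such $R(s)$. As $p$ is total, there is a $j$ with $(Z,j)\in p$, and we take it as $j(p,Y)$.

\medskip\noindent\emph{Step 2: counting registers.}
Consider either $U=S$ and a machine of stage at least $t$, or $U=M_{t+1}$ and a machine of stage at least $t+1$. In both cases $U$ is closed, it contains $M_t$, and the machine can confine an assignment to $U$. Put $L\coloneqq U\setminus M_t$.

Say that $Y\in\A^+$ has \emph{cost at most $q$} if the following holds. For every set $W$ of at least $q$ registers, every target register in $W$, and every starting configuration, some program
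\begin{itemize}
\item makes the target agree with $Y$ on $L$;
\item changes only registers of $W$ at states in $L$;
\item changes no register at any state outside $U$.
\end{itemize}
The program may move the pointers and overwrite all registers on $M_t$. The cost of $Y$ depends only on its restriction to $L$. Every member of $\mathcal E$ has cost at most $1$, since it suffices to load some $C_j$. This includes $M_t$, which agrees with $C_0$ outside $M_t$.

Costs obey the usual rule for evaluating expressions in registers (cf.\ \citealp{SU}). If $o$ is basic and each $Y_l$ has cost at most $q_l\geq1$, then
\begin{equation}\label{eq:cost}
o(Y_1,\dots,Y_k)\text{ has cost at most }\max(1,\,q_1,\,q_2+1,\,\dots,\,q_k+k-1).
\end{equation}
To see this, compute $Y_1,\dots,Y_k$ on $L$ into distinct registers of $W$, each time excluding the registers already filled. Next use (b) to give these $k$ registers the correct values on $M_t$. This does not disturb $L$. The registers now agree with $Y_1,\dots,Y_k$ on the closed set $U$. By locality, one assignment confined to $U$ puts the required result in the target.

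In particular, every member of $\mathcal Z$ has cost at most $n$.

\medskip\noindent\emph{Step 3: items (c) and (a).}
Take $U=S$ and the machine of stage $t$. By Step 2, each $Z\in\mathcal Z$ agrees outside $M_t$ with the output of some program $v_Z$.

If $p(s)$ is not total, then some $Z\in\mathcal Z$ is $t$-new at $s$. Then $s\notin M_{t+1}$ and $w_t(s)\leq v_Z$. If $p(s)$ is total, then by \eqref{eq:profile} no member of $\A^+$ is $t$-new at $s$. All outputs of stage $t$ lie in $\A^+$ by (a), so $s\in M_{t+1}$. Thus
\[
M_{t+1}=\{s:p(s)\text{ is total}\}.
\]
Item (c) follows, because $\mathcal Z$ is finite and each program has finitely many predecessors.

The set $M_{t+1}$, and each set $\{s\notin M_{t+1}:w_t(s)=w\}$, is a finite Boolean combination of sets $\Agr(Z,j)$ with $Z\in\A^+$. These sets therefore lie in $\A^+$. By (c), the predicate $C_{t+1}$ is a finite case distinction between $\bot$ and outputs along these sets, so it also lies in $\A^+$.

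Put $\chi_p\coloneqq\{s:p(s)=p\}$. By \eqref{eq:profile}, every $Y\in\A^+$ agrees on $M_{t+1}\setminus M_t$ with
\begin{equation}\label{eq:normal}
\bigvee_{p\text{ total}}\big(\chi_p\land C_{j(p,Y)}\big).
\end{equation}
So $Y\res M_{t+1}$ is determined by $Y\res M_t$ and the function $p\mapsto j(p,Y)$. The number of possibilities is bounded in terms of $t$, $\beta(t)$ and $\Lambda$. We take such a bound as $\beta(t+1)$.

\medskip\noindent\emph{Step 4: item (b).}
Now take $U=M_{t+1}$. By \eqref{eq:cost}, for $Z\in\mathcal Z$ both $\Agr(Z,j)$ and its complement have cost at most $n$. The set $\chi_p$ is a conjunction of such sets. Bracketing it to the left gives cost at most $n+1$, whatever its length. In the same way, \eqref{eq:normal} has cost at most $n+2$. Hence \emph{every} member of $\A^+$ has cost at most $n+2$.

Since $r=(n-1)+(n+2)$, we can compute $Y_1,\dots,Y_k$ on $M_{t+1}\setminus M_t$ into the prescribed registers, each time excluding those already filled. We then use (b) for $t$ to give them the correct values on $M_t$. Nothing outside $M_{t+1}$ has changed.
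\end{proof}

Different states may choose different programs, so $C_{t+1}$ need not be the output of any single program. Property (3) holds nonetheless.

\begin{proposition}\label{prop:progress}
If $i<t$ and $s\notin M_i$, then $c_i$ and $c_t$ differ on $R(s)$.
\end{proposition}
\begin{proof}
We may assume that $M_i$ and $M_t$ agree on $R(s)$. Then
\[
V\coloneqq R(s)\setminus M_i=R(s)\setminus M_{t-1}=R(s)\setminus M_t
\]
contains $s$, and $w_{t-1}$ is defined on $V$. By Proposition~\ref{prop:write}(c), we can choose $u\in V$ for which $w\coloneqq w_{t-1}(u)$ is largest.

Let $v\in R(u)\setminus M_{t-1}$, so that $v\in V$. The output of $w_{t-1}(v)$ is $(t-1)$-new at $v$, and hence at $u$. Since $w$ is the first program whose output is $(t-1)$-new at $u$, we have $w\leq w_{t-1}(v)$. The choice of $u$ gives equality.

Thus $C_t$ agrees with $\out_{t-1}(w)$ on all of $R(u)\setminus M_{t-1}$. This output is $(t-1)$-new at $u$, so $C_t$ differs from $C_i$ somewhere in $R(u)\subseteq R(s)$.
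\end{proof}

It remains to establish property (4).

\begin{proposition}
There is a quadruple $\Next$ of closed order-1 formulas such that $\llbracket\Next\rrbracket(\hat c_t)=\hat c_{t+1}$ in every coalgebra and for every $t$.
\end{proposition}
\begin{proof}
Let $\vec N$ be four variables of type $\bullet\to\bullet\to\bullet\to\bullet\to\bullet$, and let $\vec X$ be four variables of type $\bullet$. We construct four order-1 formulas $\vec\Phi(\vec N,\vec X)$, independent of $t$, whose value is $\hat c_{t+1}$ in every environment satisfying
\begin{equation}\label{eq:env}
\vec X=\hat c_t\qquad\text{and}\qquad\vec N(\hat c_i)=\hat c_{i+1}\ \text{ for all }i<t.
\end{equation}
This suffices. By induction on $t$, every solution of the equations $\vec N=\lambda\vec X.\vec\Phi$ then sends $\hat c_t$ to $\hat c_{t+1}$. The equations are monotone, as the syntax has no negation. Beki\'c's principle expresses their least solution by nested $\mu$-binders, without raising the order.

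Fix an environment satisfying \eqref{eq:env}.

\medskip\noindent\emph{Representing the machine.}
We store a pointer with value $i$ as the pair $c_i$. Given four variables $\vec Z$ holding $\hat c_i$, let $E$ and $E'$ be the order-0 formulas in $\vec Z$ and $\vec X$ that give $\Same(c_i,c_t)$ and its complement. Consider the quadruple
\[
\mathrm{Step}(\vec Z)\coloneqq(E\land\vec Z)\lor(E'\land\vec N(\vec Z)),
\]
read componentwise. We claim that $\mathrm{Step}(\hat c_i)=\hat c_{\min(i+1,t)}$ for all $i\leq t$.

If $i=t$, then $E=S$. The result is $\hat c_t$, whatever the unknown value $\vec N(\hat c_t)$ may be. Suppose that $i<t$. Outside $E$, the result is $\hat c_{i+1}$ by \eqref{eq:env}. At a state $u\in E$, the result is $\hat c_i(u)$. Proposition~\ref{prop:progress} shows that $u\in M_i$, so $c_i(u)=(\top,\bot)=c_{i+1}(u)$. This proves the claim.

The reachable configurations of the machine of stage $t$ are thereby stored as a set $K\subseteq D^{r+4}$. It is generated from the initial configuration $k_0$ by one represented map $g_a$ for each instruction $a$.

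For $x,y\in K$, let $\rho(x,y)\coloneqq\Box^*(\eq(h_1,C_j)\lor M_t)$, where $h_1$ is the first register of $x$ and $j$ is the second pointer of $y$. This map is represented, since $C_j$ is stored in $y$ and $M_t$ is stored in $\vec X$. So Proposition~\ref{prop:lfp} applies. The LFP formula
\[
\new(x)\coloneqq\forall y\,\neg\rho(x,y)
\]
holds in $\mathcal K_s$ exactly when the first register of $x$ is $t$-new at $s$. We take $\Phi_1\coloneqq(\neg\exists x\,\new(x))^\dagger$ and $\Phi_2\coloneqq(\exists x\,\new(x))^\dagger$. Their values are $M_{t+1}$ and its complement.

\medskip\noindent\emph{Finding the first program.}
Fix $s$. Let $d(x)$ be the least length of a program leading from $x$ to a configuration satisfying $\new$ in $\mathcal K_s$, or $\infty$ if there is none. We compare these distances as in the stage comparison theorem of \citet{Mos}. Let $\preceq$ be the least relation satisfying
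\[
x\preceq y\iff\new(x)\lor\Big(\neg\new(y)\land\bigvee_a\bigwedge_b g_ax\preceq g_by\Big).
\]
Then $x\preceq y$ if and only if $d(x)<\infty$ and $d(x)\leq d(y)$. Indeed, the latter relation is closed under the rule, because $d(y)=1+\min_bd(g_by)$ when $\new(y)$ fails. Conversely, it is contained in $\preceq$ by induction on $d(x)$. Define
\[
\mathrm{best}_a(x)\coloneqq\bigwedge_b g_ax\preceq g_bx,\qquad
\mathrm{go}_a(x)\coloneqq\neg\new(x)\land\mathrm{best}_a(x)\land\bigwedge_{b<a}\neg\mathrm{best}_b(x).
\]
If $0<d(x)<\infty$, then $\mathrm{go}_a(x)$ holds for exactly one instruction $a$. This is the initial instruction of the first program leading from $x$ to $\new$. For all other $x$, no $\mathrm{go}_a(x)$ holds.

\medskip\noindent\emph{Reading the output.}
Let $\vec Y$ be variables holding a configuration, and let $H$ and $H'$ be those holding its first register and the negation of that register. Put
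\[
\Phi_3\coloneqq\Big(\mu G.\lambda\vec Y.\big(\new^\dagger(\vec Y)\land H\big)\lor\bigvee_a\big(\mathrm{go}_a^\dagger(\vec Y)\land G(g_a\vec Y)\big)\Big)\hat k_0,
\]
where $g_a\vec Y$ stands for the formulas representing $g_a$. At $s\in M_{t+1}$, all the guards are $\bot$ at $k_0$, so the value is $\bot$. At $s\notin M_{t+1}$, unfolding the fixed-point equation follows the program $w_t(s)$ and ends with the value $\out_t(w_t(s))(s)$. Thus $\Phi_3$ has value $C_{t+1}$.

Finally, obtain $\Phi_4$ by replacing the displayed occurrence of $H$ with $H'$ and taking the disjunction with $\Phi_1$. By the same argument, its value is $\neg C_{t+1}$.
\end{proof}

This completes the proof of Proposition~\ref{prop:clock}, and hence of the results of Section~\ref{sec:mc}.

\section{The emptiness problem}

We now drop the assumption that the signature is discriminating.

A finite \emph{$(F,\B)$-automaton} $\mathbb A$ \citep[Definition~3.3]{TBG} has a finite set $Q$ of states, an initial state $q_0$, a set of accepting states, a finite alphabet $\Sigma$, transitions $\delta\colon Q\times\Sigma\to FQ$, and a unary modality $\heartsuit$. The value $\mathbb A(q,\varepsilon)$ is $\top$ for accepting $q$ and $\bot$ otherwise, and
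\[
\mathbb A(q,cw)\coloneqq\heartsuit_Q(\mathbb A(-,w))(\delta(q,c)).
\]
Its \emph{language} is $\mathcal L(\mathbb A)\coloneqq\{w\in\Sigma^*:\mathbb A(q_0,w)=\top\}$.

A \emph{labelled} coalgebra additionally carries finitely many $\{\bot,\top\}$-valued propositional constants, which formulas may use. Suppose that every non-empty finite subset of a set $X$ is the support of an element of $FX$. The proof of \citet[Theorem~3.4]{TBG} then gives a finite labelled coalgebra, a constant $\checkmark$, and formulas $f_c$ such that $f_{w_1}(\cdots(f_{w_k}\checkmark))$ has value $\mathbb A(q_0,w_1\cdots w_k)$ at $q_0$. If the threshold $[-]_{\{\top\}}$ is available, it follows that
\[
\Big(\mu G.\lambda X.[X]_{\{\top\}}\lor\bigvee_{c\in\Sigma}G(f_cX)\Big)\checkmark
\]
expresses $\mathcal L(\mathbb A)\neq\varnothing$. We show that, without the threshold, there may be no computable reduction of any kind to model checking of finite labelled coalgebras.

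We use a forcing argument whose conditions are ultimately periodic subsets of $\omega$. Such a set is given by a finite prefix and a period. Put $J_i\coloneqq\{2^i(2m+1):m\in\omega\}$. These sets are pairwise disjoint.

\begin{proposition}\label{prop:forcing}
Let $(\Psi_e)_{e\in\omega}$ be upwards-closed properties of subsets of $\omega$. Suppose that $\Psi_e(P)$ is decidable, given $e$ and an ultimately periodic $P$. Then there are $P_0,P_1\subseteq\omega$ such that:
\begin{enumerate}
\item the sets $\{e:\Psi_e(P_0)\}$ and $\{e:\Psi_e(P_1)\}$ are decidable;
\item $P_0\cap P_1\cap J_i\neq\varnothing$ if and only if the $i$-th Turing machine halts.
\end{enumerate}
\end{proposition}
\begin{proof}
Call an ultimately periodic set \emph{large} if it meets every $J_i$ in an infinite set. A large set $Z$ can be effectively split into two large sets. To do so, choose an odd prime $q$ not dividing the period of $Z$, and separate the multiples of $q$ from the other elements. Each $Z\cap J_i$ contains an infinite arithmetic progression whose difference is coprime to $q$, so it meets both parts infinitely often.

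We maintain ultimately periodic sets $L_0,L_1$ and a large set $Z$ disjoint from both. Initially $L_0=L_1=\varnothing$ and $Z=\omega$. Round $e$ has two steps.
\begin{enumerate}
\item Do the following for $b=0$ and then for $b=1$. Split $Z$ into large sets $Z'$ and $Z''$. If $\Psi_e(L_b\cup Z')$ holds, replace $L_b$ by $L_b\cup Z'$ and $Z$ by $Z''$. Otherwise, replace $Z$ by $Z'$.
\item For each $i\leq e$ such that machine $i$ halts within $e$ steps, remove the least element of $Z\cap J_i$ from $Z$ and add it to both $L_0$ and $L_1$.
\end{enumerate}
These steps are effective and preserve the invariants. Let $P_b$ be the union of all values of $L_b$. The set $L_b$ only grows and $L_b\cup Z$ only shrinks, so $L_b\subseteq P_b\subseteq L_b\cup Z$ at all times.

If the test for $b$ in round $e$ succeeds, then $P_b$ contains the tested set. If it fails, then $P_b$ is contained in the tested set. Since $\Psi_e$ is upwards-closed, the outcome of the test is the truth value of $\Psi_e(P_b)$. This proves the first assertion.

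An element enters $L_0$ or $L_1$ only at the moment when it leaves $Z$, and it never returns to $Z$. So it enters both only through the second step. This proves the second assertion.
\end{proof}

\begin{theorem}\label{thm:empty}
Let $FX\coloneqq\{\mathtt s,\mathtt z,\mathtt m\}\times\Pow X$ and $\B\coloneqq\Pow\omega\times\Pow\omega$. There is a unary modality $\heartsuit$ such that, for the signature $\{\top,\bot,\land,\lor,\Box,\Diamond,\heartsuit\}$:
\begin{enumerate}
\item it is decidable whether a given finite pointed labelled coalgebra satisfies a given sentence, of any order;
\item it is undecidable whether a given finite $(F,\B)$-automaton with modality $\heartsuit$ has empty language.
\end{enumerate}
\end{theorem}
\begin{proof}
The functor $F$ preserves inclusions and weak wide pullbacks, and $\suppt(\gamma,U)=U$. So it meets all the assumptions above.

For a parameter $P\subseteq\omega$, interpret the three letters as monotone maps on $\Pow\omega$:
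\[
\mathtt s(x)\coloneqq\{k:k+1\in x\},\qquad
\mathtt z(x)\coloneqq\begin{cases}\omega,&\text{if }0\in x,\\ \varnothing,&\text{otherwise,}\end{cases}\qquad
\mathtt m(x)\coloneqq x\cap P.
\]
Then $\heartsuit^P_S(h)(\gamma,U)\coloneqq\gamma\big(\bigcup_{u\in U}h(u)\big)$ is a modality with respect to $\Pow\omega$.

Enumerate the pairs consisting of a finite pointed labelled coalgebra and a sentence. Let $\Psi_e(P)$ state that the $e$-th pair is a positive instance of model checking, over the lattice $\Pow\omega$ and with $\heartsuit$ read as $\heartsuit^P$. The modality $\heartsuit^P$ increases with $P$, and formulas are monotone in the interpretations of their operators. So $\Psi_e$ is upwards-closed.

Suppose that $P$ has period $d$ from position $a$ onwards. The sets with period $d$ from position $a$ onwards form a finite sublattice of $\Pow\omega$. It contains $\varnothing$ and $\omega$, and it is closed under $\mathtt s$, $\mathtt z$ and $\mathtt m$. By Proposition~\ref{prop:transfer}, we can decide $\Psi_e(P)$ by evaluating over this sublattice.

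Take $P_0$ and $P_1$ from Proposition~\ref{prop:forcing}. Let $\heartsuit$ act as $\heartsuit^{P_0}$ on the first component of $\B$, and as $\heartsuit^{P_1}$ on the second. Apply Proposition~\ref{prop:transfer} to the two projections. It shows that the $e$-th instance is positive over $\B$ if and only if both $\Psi_e(P_0)$ and $\Psi_e(P_1)$ hold. This proves the first assertion.

Given $i$, construct a complete deterministic finite automaton for the regular language $\{\mathtt z\mathtt s^k\mathtt m:k\in J_i\}$. Turn it into an $(F,\B)$-automaton $\mathbb A_i$ by setting $\delta(q,\gamma)\coloneqq(\gamma,\{q'\})$ for each transition from $q$ to $q'$ on $\gamma$. All three maps fix $\varnothing$, so rejected words have value $\bot$. An accepted word $\mathtt z\mathtt s^k\mathtt m$ has value
\[
\big(\mathtt z(\mathtt s^k(P_0)),\ \mathtt z(\mathtt s^k(P_1))\big),
\]
which is $\top$ exactly when $k\in P_0\cap P_1$. Hence $\mathcal L(\mathbb A_i)\neq\varnothing$ if and only if machine $i$ halts.
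\end{proof}

Proposition~\ref{prop:forcing} also shows that duals and comparison are needed in Section~\ref{sec:mc}. Take $FX=\two\times X$, for which $\Box=\Diamond$. For $P\subseteq\omega$, let $\mathbb W_P$ be the coalgebra on $\omega$ in which $k$ has successor $k+1$, and its bit records whether $k\in P$. Let $p$ be the nullary modality that reads this bit.

\begin{theorem}\label{thm:word}
There is a computable set $P\subseteq\omega$, not ultimately periodic, such that $(\mathbb W_P,0)$ has a decidable model-checking problem for $\B=\two$ and the signature $\{\top,\bot,\land,\lor,\Diamond,p\}$. Theorem~\ref{thm:dichotomy} fails if either (D2) or (D3) is omitted from Definition~\ref{def:disc}.
\end{theorem}
\begin{proof}
Let $\Psi_e(P)$ state that $(\mathbb W_P,0)$ satisfies the $e$-th sentence. As in the preceding proof, these properties are upwards-closed and are decidable for ultimately periodic $P$. Take $P_0,P_1$ from Proposition~\ref{prop:forcing}, and put $P\coloneqq P_0$. Model checking of $(\mathbb W_P,0)$ is decidable, and the sentences $\Diamond^kp$ show that $P$ is computable.

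Suppose that $P$ were ultimately periodic. From $i$ we could then compute a description of $P\cap J_i$ as a finite union of points and arithmetic progressions. The statement that $P_1$ meets this set is expressed on $(\mathbb W_{P_1},0)$ by a finite disjunction of sentences $\Diamond^ap$ and $\Diamond^a\mu X.(p\lor\Diamond^dX)$. We could thus decide the halting problem, a contradiction.

The sentences $\Diamond^kp$ therefore have pairwise distinct values, so $(\mathbb W_P,0)$ is modally infinite. The signature satisfies (D1) and (D3). Hence (D2) cannot be omitted.

For (D3), take $\B=\{0,\frac12,1\}$ with $\neg x=1-x$. Let $p$ have value $1$ when the bit is set and $\frac12$ otherwise, and add its dual $\bar p$. This signature satisfies (D1) and (D2), and $(\mathbb W_P,0)$ is still modally infinite. The map $h\mapsto\{k:h(k)=1\}$ preserves all meets, all joins and $\Diamond$. It sends the value of $p$ to $P$ and that of $\bar p$ to $\varnothing$. By Proposition~\ref{prop:transfer}, replacing $\bar p$ by $\bot$ reduces model checking to the decidable two-valued problem.
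\end{proof}

By Theorem~\ref{thm:arith}, adding just the negation of $p$ to the two-valued signature makes model checking of this same word $\Pi^1_1$-hard at order 1.

\section{Future work}

Two restrictions of our lower bound deserve further study.

\begin{question}
Which transition systems have a decidable model-checking problem for formulas that use only the types $\bullet$ and $\bullet\to\bullet$?
\end{question}

This fragment contains the top-value formula of \citet{TBG}. Our formula $\Next$ uses functions of several arguments, although their number depends only on the signature.

\begin{question}
Which Markov chains, finite or infinite, have a decidable model-checking problem for probabilistic HFL?
\end{question}

The expectation modality is its own dual, so Theorem~\ref{thm:dichotomy} settles the corresponding question for finite signatures that are closed under duals and contain $\Box$, $\Diamond$ and the \L ukasiewicz connectives. The logic of \citet{MKT} lacks these connectives. Theorem~\ref{thm:word} shows that (D1) and (D2) alone do not suffice, so an extension to their logic would have to use further properties of expectation or of thresholds.

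\end{document}
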